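\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\A}{\mathsf{A}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gen}{\mathrm{gen}}

\begin{document}

\title{A Direct Proof of the Rate-Distortion Bound\\ for Learning under Distribution Mismatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Masiha, Gohari, Yassaee and Aref bounded the generalization error of any learning algorithm by a single-letter rate-distortion function, allowing the training and test distributions to differ. We derive their bound from one application of $\ln x\le x-1$. The proof needs no chain rule, data processing inequality or convexity of an information measure, and it works on arbitrary measurable spaces. We also give an elementary proof of the support bound in their theorem, valid for any hypothesis space and without the Carath\'eodory--Bunt theorem.
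\end{abstract}

\section{Introduction}

A predictor is often trained on one population and used on another. For instance, a diagnostic rule fitted to the records of one hospital may be applied at a second hospital. Its training risk can then mislead for two reasons: the rule has adapted to the particular records it saw, and the two populations differ. A generalization bound for this setting has to account for both effects.

\textbf{The rate-distortion bound:}
For matched distributions and subgaussian losses, the generalization error is controlled by the mutual information between the training set $S'$ and the learned hypothesis $W'$ \cite{RZ,XR}. Masiha, Gohari, Yassaee and Aref \cite[Theorem 2]{MGYA} removed both assumptions. Their main theorem bounds the error by a single-letter rate-distortion function at rate $I(W';S')/n$. It adds that, on an instance space $\mathcal Z$, at most $|\mathcal Z|+1$ hypotheses are needed to evaluate this function. We reprove both assertions.

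\textbf{Earlier proofs:}
The proof in \cite[Section 6.1]{MGYA} passes to a problem with $n$ hypotheses, and then uses the chain rule and the concavity of the rate-distortion function. The shortest earlier argument known to us selects a uniformly random training sample $Z'_Q$ and shows that
\begin{equation}\label{old}
n\,I(W';Z'_Q)\le\sum_{i=1}^n I(W';Z'_i)\le I(W';S').
\end{equation}
It appears in \cite[Section 6.9]{MGYA} and in \cite[Corollary 2]{ABWR}, and a version for $f$-information is in \cite[Theorem 6]{MGY}. The first inequality comes from convexity, or from conditioning on $Q$. The second is superadditivity over independent samples, obtained from the chain rule (see also \cite{BZV}). For the support bound, \cite{MGYA} and \cite[Corollary 2]{MGY} appeal to Carath\'eodory--Bunt and omit the proof.

\textbf{The present proof:}
We keep the random sample and bypass both steps of \eqref{old}. Let $f$ be the density of $(W',Z'_Q)$ with respect to the product of its marginals. Then $\prod_i f(w,z_i)$ is again a probability density. Its expected logarithm is exactly $nI(W';Z'_Q)$, and no density has a larger expected logarithm than the true one, which gives $I(W';S')$. For the support bound, we hold the density fixed and change the distribution of the hypothesis.

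The ingredients are classical, and our contribution is the simplification. Comparison with a product of identical marginals is Csisz\'ar's device for Sanov's theorem \cite[Eq.~(2.11)]{Cs} (see also \cite{Ba}). We use it with the hypothesis as an extra coordinate. The reduction to finite support follows Richter \cite{Ri} (see also \cite{BT}). The removal of surplus points is the basic step of linear programming. It is familiar in rate-distortion theory \cite[Chapter 9]{Ga} and in the perturbation method \cite{GA}, and the linearity it relies on is noted in \cite{MGY}.

\textbf{Organization:}
Section \ref{sec:gen} sets up the problem and states the theorem and its consequences. All proofs are in Section \ref{sec:proofs}.

\textbf{Notation and preliminaries:}
Logarithms are natural and $0\ln0=0$. If $P$ has density $p$ with respect to $R$, then $D(P\|R)=\E_P[\ln p]$, and otherwise $D(P\|R)=\infty$. The negative part of $\ln p$ is $P$-integrable because $x\ln x\ge-1/e$. We write $I(X;Y)=D(P_{XY}\|P_X\otimes P_Y)$.

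Besides basic measure theory and linear algebra, the proof of the theorem uses only the separating hyperplane theorem: if a nonempty convex subset of a finite-dimensional space misses the origin, some nonzero linear functional is nonnegative on it.

\begin{definition}
A random variable $X$ is $\sigma^2$-subgaussian if $\E[e^{\lambda(X-\E X)}]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
\end{definition}

\begin{lemma}[Gibbs' inequality]\label{gibbs}
Let $P,R$ be probability measures with $D(P\|R)<\infty$. If $h\ge0$ and $\int h\,dR\le1$, then $\E_P[\ln h]\le D(P\|R)$.
\end{lemma}

\section{Generalization error and rate-distortion}\label{sec:gen}

\subsection{Problem definition}

Let $\mathcal Z$ and $\mathcal W$ be measurable spaces of instances and hypotheses, and let $\ell:\mathcal W\times\mathcal Z\to[0,\infty)$ be a measurable loss. The test distribution is $\mu$, and the training set is $S'=(Z'_1,\dots,Z'_n)\sim(\mu')^{\otimes n}$. An algorithm $\A$ is a Markov kernel from $\mathcal Z^n$ to $\mathcal W$, with output $W'=\A(S')$. Put
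\[
L_\mu(w)=\int\ell(w,z)\,\mu(dz),\qquad g(w,z)=L_\mu(w)-\ell(w,z).
\]
The generalization error, which is the expected excess of test risk over training risk, is
\begin{equation}\label{gen}
\gen(\mu,\mu',\A)=\frac1n\sum_{i=1}^n\E[g(W',Z'_i)].
\end{equation}
As is implicit in \cite{MGYA}, this expression is assumed to be defined. It may be infinite.

A \emph{channel} is a Markov kernel $P_{\hat W|Z'}$ from $\mathcal Z$ to $\mathcal W$, with input $Z'\sim\mu'$. Its \emph{rate} is $I(\hat W;Z')$ and its \emph{value} is $\E[g(\hat W,Z')]$. For $r\in[0,\infty]$, let
\begin{equation}\label{D2}
\D_2(r)\triangleq\sup_{P_{\hat W|Z'}:\ I(\hat W;Z')\le r}\E[g(\hat W,Z')],
\end{equation}
where only channels with a defined value are considered. We write a supremum because a maximizer need not exist for general $\mathcal W$.

\subsection{The single-letter upper bound}

\begin{theorem}[{\cite[Theorem 2]{MGYA}}]\label{main}
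For every loss $\ell$, all distributions $\mu,\mu'$ and every algorithm $\A$,
\begin{equation}\label{bound}
\gen(\mu,\mu',\A)\le\D_2\left(\frac{I(S';\A(S'))}{n}\right).
\end{equation}
Moreover, when $\mathcal Z$ is finite,\footnote{This is the setting of the Carath\'eodory--Bunt argument invoked in \cite{MGYA}. Inequality \eqref{bound} places no restriction on $\mathcal Z$, and neither assertion restricts $\mathcal W$.} the supremum in \eqref{D2} is unchanged if $\hat W$ is required to take at most $|\mathcal Z|+1$ values. If the supremum is finite and attained, it is attained by such a channel.
\end{theorem}

Section \ref{pf:main} contains the proof.

\begin{remark}
The proof of \eqref{bound} constructs one channel that does not depend on the loss. It has rate at most $I(S';W')/n$, it has the same output distribution as $\A$, and it reproduces the expected training risk of $\A$ under every loss. This channel is therefore also feasible when \eqref{D2} is given a further constraint, on the output distribution or on an auxiliary loss, that $\A$ satisfies. Since its value equals the generalization error, the lower bound \cite[Theorem 7]{MGYA} and the refined upper bound \cite[Theorem 11]{MGYA} follow as well.
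\end{remark}

For completeness we include the explicit form of the bound, which reduces to that of \cite{XR} when $\gamma=0$.

\begin{corollary}[{cf.\ \cite[Corollary 1 and Remark 2]{MGYA}}]\label{cor}
Let $\ell(w,Z)$ be $\sigma^2$-subgaussian under $Z\sim\mu$ for each $w$, and let $D(\mu'\|\mu)\le\gamma<\infty$. Then $\D_2(r)\le\sqrt{2\sigma^2(\gamma+r)}$ for every finite $r\ge0$. In particular, if $I(S';\A(S'))\le r$, then
\[
\gen(\mu,\mu',\A)\le\D_2(r/n)\le\sqrt{2\sigma^2\left(\gamma+\frac rn\right)}.
\]
\end{corollary}

The proof, in Section \ref{pf:cor}, is the usual change of measure from \cite{XR,MGYA}.

\begin{example}
The improvement over \cite{XR} plotted in \cite[Example 1]{MGYA} can be checked by hand. Let $\mathcal W=\mathcal Z=\{0,1\}$, $\ell(w,z)=wz$ and $\mu=\mu'$. The best subgaussian parameter valid for all $\mu$ is $1/4$, so \cite{XR} gives $\sqrt{r/2}$, where $r=I(S';W')/n$. Adding $(1-z)/2$ to the loss changes the value of no channel. For each $w$, the new loss ranges over an interval of length $1/2$. A variable confined to an interval of length $b$ is $b^2/4$-subgaussian \cite{Ho}, so Corollary \ref{cor} gives $\D_2(r)\le\sqrt{r/8}$ for every $\mu$. This is half of the former bound.
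\end{example}

\section{Proofs of the results}\label{sec:proofs}

\subsection{Proof of Lemma \ref{gibbs}}

The density $p=dP/dR$ is positive $P$-almost surely, so $\ln x\le x-1$ gives $\ln h\le\ln p+h/p-1$. Take expectations under $P$ and use $\E_P[h/p]\le\int h\,dR\le1$. \qed

\subsection{Proof of Theorem \ref{main}}\label{pf:main}

\textbf{The inequality:}
Consider the following channel. Place the input at a uniformly random position of a training set, fill the other $n-1$ positions independently from $\mu'$, and run $\A$. The distribution of $(\hat W,Z')$ is then
\begin{equation}\label{avg}
P_{\hat WZ'}=\frac1n\sum_{i=1}^nP_{W'Z'_i}.
\end{equation}
By \eqref{gen}, the value of this channel is $\gen(\mu,\mu',\A)$. It remains to show that its rate is at most $I(W';S')/n$, and for this we may assume $I(W';S')<\infty$.

Then $P_{W'S'}$ is absolutely continuous with respect to $R=P_{W'}\otimes(\mu')^{\otimes n}$, so \eqref{avg} has a density $f$ with respect to $P_{W'}\otimes\mu'$. The first marginal of \eqref{avg} is $P_{W'}$, which means that $\int f(w,z)\,\mu'(dz)=1$ for $P_{W'}$-almost every $w$. Hence $\prod_if(w,z_i)$ integrates to one under $R$. By \eqref{avg} and Lemma \ref{gibbs},
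\[
n\,I(\hat W;Z')=n\,\E[\ln f(\hat W,Z')]=\E\left[\ln\prod_{i=1}^nf(W',Z'_i)\right]\le I(W';S').
\]
This proves \eqref{bound}.

\medskip
\noindent\textbf{The support bound:}
Let $\mathcal Z$ be finite, and let $z$ range over the $k\le|\mathcal Z|$ letters with $\mu'(z)>0$. The behavior of a channel on the other letters is irrelevant. Given any channel of finite value, we find one with at most $k+1$ outputs, the same rate and no smaller value.

Let $\pi$ be the output distribution of the given channel, and let $f$ be the density of $(\hat W,Z')$ with respect to $\pi\otimes\mu'$. After changing $f$ on a null set, we have
\begin{equation}\label{norm}
\sum_z\mu'(z)f(w,z)=1\quad\text{for all }w,\qquad\int f(w,z)\,\pi(dw)=1\quad\text{for all }z.
\end{equation}
Define
\[
J(w)=\sum_z\mu'(z)f(w,z)\ln f(w,z),\qquad G(w)=\sum_z\mu'(z)f(w,z)g(w,z),
\]
and $X(w)=\big((f(w,z))_z,\,J(w)\big)\in\mathbb R^{k+1}$. Here $X$ is bounded and $G$ is $\pi$-integrable. Call a distribution $\rho$ on $\mathcal W$ \emph{admissible} if
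\[
\int X\,d\rho=\int X\,d\pi\qquad\text{and}\qquad\int G\,d\rho\ge\int G\,d\pi.
\]
For such a $\rho$, \eqref{norm} shows that $f(w,z)\rho(dw)$ is a channel with output distribution $\rho$ and density $f$. Its rate is $\int J\,d\rho$ and its value is $\int G\,d\rho$. So it suffices to find an admissible $\rho$ on at most $k+1$ points.

\emph{Some admissible $\rho$ has finite support.}
Let $Y=(X,G)-\int(X,G)\,d\pi$. Among measurable sets $B$ with $\pi(B)=1$, choose one for which the span of $Y(B)$ has least dimension. Suppose that the convex hull of $Y(B)$ misses $0$. Then some nonzero linear functional $u$ on this span is nonnegative on $Y(B)$. Since $u(Y)$ has mean zero, it vanishes on a subset of $B$ of full measure, contradicting the choice of $B$. Thus $0$ is a finite convex combination of values of $Y$, and its weights define an admissible $\rho$.

\emph{The smallest such support has at most $k+1$ points.}
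Take an admissible $\rho=\sum_{j=1}^m\rho_j\delta_{w_j}$ with $m$ minimal. If $m>k+1$, there is a vector $c\ne0$ with $\sum_jc_jX(w_j)=0$. Choose its sign so that $\sum_jc_jG(w_j)\ge0$. By \eqref{norm},
\[
\sum_jc_j=\sum_z\mu'(z)\sum_jc_jf(w_j,z)=0,
\]
so some $c_j$ is negative. Increase $t$ from $0$ until one of the weights $\rho_j+tc_j$ first vanishes. These weights form an admissible distribution on fewer than $m$ points, a contradiction.

Finally, channels of value $-\infty$ do not affect the supremum. For a channel of value $+\infty$, apply the two steps to the integrable function $\min(G,M)$ in place of $G$. As $M\to\infty$, this gives channels of the same rate, with at most $k+1$ outputs and arbitrarily large values. \qed

\subsection{Proof of Corollary \ref{cor}}\label{pf:cor}

Take a channel of rate at most $r$, and let $f$ be the density of $P=P_{\hat WZ'}$ with respect to $P_{\hat W}\otimes\mu'$. The density of $P$ with respect to $R=P_{\hat W}\otimes\mu$ is $f(w,z)\frac{d\mu'}{d\mu}(z)$, so
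\[
D(P\|R)=I(\hat W;Z')+D(\mu'\|\mu)\le r+\gamma.
\]
For $\lambda>0$, subgaussianity shows that $h=\exp(\lambda g-\lambda^2\sigma^2/2)$ satisfies $\int h\,dR\le1$. Lemma \ref{gibbs} now gives
\[
\E[g(\hat W,Z')]\le\frac{r+\gamma}{\lambda}+\frac{\lambda\sigma^2}{2}.
\]
The infimum of the right side over $\lambda>0$ is $\sqrt{2\sigma^2(r+\gamma)}$. The last assertion follows from Theorem \ref{main}, since $\D_2$ is nondecreasing by definition. \qed

\end{document}
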